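\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}

\def \R {\mathbb{R}}
\def \E {\mathrm{E}}
\def \F {\mathcal{F}}
\def \K {\mathcal{K}}
\def \x {\mathbf{x}}
\def \w {\mathbf{w}}
\def \z {\mathbf{z}}
\def \g {\mathbf{g}}
\def \h {\mathbf{h}}
\def \vv {\mathbf{v}}
\def \wh {\widehat{\w}}
\def \lh {\widehat{\ell}}

\title{A Short Proof of High Probability Bounds for\\ Stochastic Optimization of Smooth Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Consider a convex loss $\phi:\R\to[0,\infty)$ whose derivative is $\gamma$-Lipschitz and at most $L$ in absolute value, and i.i.d.\ examples $(\x_i,y_i)\in\R^d\times\{-1,+1\}$ with $|\x_i|\le1$. Write $\ell_i(\w)=\phi(y_i\w^\top\x_i)$ and $\ell(\w)=\E[\ell_i(\w)]$, and let $\w_*$ minimize $\ell$ over the ball $\Omega=\{\w:|\w|\le R\}$. On $\Omega$ we have $0\le\ell_i\le C$, where $C=LR+\phi(0)$. We take $\gamma,R,C>0$. This is the setting of \citet{jin}, where convexity, nonnegativity and $|\x_i|\le1$ are used tacitly. Throughout, we fix $\delta\in(0,1)$ and any number
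\[
t\ge\log(1/\delta)+\gamma R^2/C .
\]

Projected stochastic gradient descent (SGD) starts from $\w_1=0$, iterates
\[
\w_{i+1}=\pi_\Omega\big(\w_i-\eta\nabla\ell_i(\w_i)\big),
\]
and returns $\wh=\frac1T\sum_{i=1}^T\w_i$. Building on a bound in expectation by \citet{srebro}, \citet{jin} obtains the high probability bound
\begin{equation}\label{goal}
\ell(\wh)-\ell(\w_*)\le K\left(\sqrt{\frac{Ct}{T}\,\ell(\w_*)}+\frac{Ct}{T}\right)
\end{equation}
with an absolute constant $K$, for $t=\log(1/\delta)+\log m+1+\gamma R^2/C$ and $m=\lceil\log_2T\rceil$. The result has two parts. The first uses a tuned constant step size, and its proof applies Bernstein's inequality to two martingales, with a dyadic decomposition of a random variance. The second uses epochs of doubling length and needs no knowledge of $\ell(\w_*)$. Its proof is an induction that carries (\ref{goal}) from each epoch to the next.

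A shorter route to the rate (\ref{goal}) is available if the algorithm may be changed. One proves a small-loss regret bound for an adaptive method \citep{auer,zlz}, and combines it with a risk tail bound for the iterates \citep{zhang,cbg} and Bernstein's inequality for $\w_*$. This still treats two deviations separately, and it says nothing about Jin's epoch scheme.

We prove both parts from scratch, without the term $\log m+1$, using two observations. First, the regret inequality can be exponentiated as it stands, with the losses of the iterates and of $\w_*$ kept in one sum. One application of Markov's inequality then gives the first part. Second, the epoch scheme needs its loss estimate only up to a constant factor. An upper bound of that quality follows by looking at the largest estimate so far, so no induction is needed. At the end we show that the same inequalities also shorten the route through a different algorithm. The tools themselves are standard. The exponential moment argument goes back to \citet{freedman}, and we use it with a fixed parameter as in \citet{beygelzimer}. Absorbing a variance term into the risk appears in \citet{zhang} and, for SGD under interpolation, in \citet{galli}.

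\bigskip
We begin with the constant step size. Put $\tau=\log(1/\delta)$ and $b=Ct$, so that $b\ge\gamma R^2+C\tau$, and let
\[
S=\sum_{i=1}^T\ell_i(\w_i),\qquad S^*=\sum_{i=1}^T\ell_i(\w_*),\qquad
D=\sum_{i=1}^T\ell(\w_i),\qquad \Lambda=T\ell(\w_*).
\]
By convexity $\Lambda\le T\ell(\wh)\le D$, so it is enough to bound $D-\Lambda$.

The deterministic step is the usual one \citep{zinkevich,srebro}. Suppose $\z_1=0$ and $\z_{i+1}=\pi_\K(\z_i-\eta\h_i)$ for a closed convex set $\K$. For every $\z\in\K$ we have $|\z_{i+1}-\z|^2\le|\z_i-\eta\h_i-\z|^2$. Expanding the square and summing gives
\begin{equation}\label{ogd}
\sum_{i=1}^T\h_i^\top(\z_i-\z)\le\frac{|\z|^2}{2\eta}+\frac\eta2\sum_{i=1}^T|\h_i|^2 .
\end{equation}
By smoothness, $0\le\phi\big(u-\phi'(u)/\gamma\big)\le\phi(u)-\phi'(u)^2/(2\gamma)$, and hence $|\nabla\ell_i|^2\le2\gamma\ell_i$. For SGD, convexity and (\ref{ogd}) with $\z=\w_*$ therefore yield
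\begin{equation}\label{regret}
(1-\eta\gamma)S-S^*\le\frac{R^2}{2\eta}.
\end{equation}
Our only probabilistic tool is the following.

\begin{thm}\label{thm:exp}
Let $X_1,\dots,X_n\in[-C,C]$ be adapted to a filtration $(\F_i)$, and fix $\varepsilon\in(0,1]$. With probability at least $1-\delta$,
\[
\sum_{i=1}^nX_i\le\sum_{i=1}^n\E\Big[X_i+\tfrac34\varepsilon|X_i|\,\Big|\,\F_{i-1}\Big]+\frac{C\tau}{\varepsilon}.
\]
\end{thm}
\begin{proof}
Call the $i$th conditional expectation $\mu_i$. Since $\sum_{j\ge2}1/j!<\frac34$, we have $e^u\le1+u+\frac34u^2$ for $|u|\le1$. Together with $X_i^2\le C|X_i|$, this gives $\E[e^{\varepsilon X_i/C}\mid\F_{i-1}]\le1+\varepsilon\mu_i/C\le e^{\varepsilon\mu_i/C}$. So $\exp\big(\frac\varepsilon C\sum_i(X_i-\mu_i)\big)$ has mean at most $1$, and it exceeds $1/\delta$ with probability at most $\delta$.
\end{proof}

Fix $\rho\in(0,1]$ and take $X_i=\ell_i(\w_*)-(1-\rho)\ell_i(\w_i)$. This lies in $[-C,C]$, and $|X_i|\le\ell_i(\w_*)+\ell_i(\w_i)$. Thus for any algorithm that chooses $\w_i\in\Omega$ from the first $i-1$ examples, with probability at least $1-\delta$,
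\begin{equation}\label{plug}
(1-\rho)D-\Lambda\le(1-\rho)S-S^*+\tfrac34\varepsilon(D+\Lambda)+\frac{C\tau}{\varepsilon}.
\end{equation}
For $\rho\le1/5$ and $\varepsilon=2\rho$, this reads
\begin{equation}\label{key}
(2-5\rho)(D-\Lambda)\le2\big[(1-\rho)S-S^*\big]+\frac{C\tau}{\rho}+8\rho\Lambda .
\end{equation}
For SGD with $\eta\gamma\le\rho$, the first term on the right is at most $R^2/\eta$ by (\ref{regret}). It remains to choose $\rho$, which the algorithm never sees.

\begin{thm}\label{thm:fixed}
Run SGD with $\eta=R\big/\big(5\gamma R+2\sqrt{\gamma T\ell(\w_*)}\big)$. With probability at least $1-\delta$,
\[
\ell(\wh)-\ell(\w_*)\le4\sqrt{\frac{Ct}{T}\,\ell(\w_*)}+5\,\frac{Ct}{T}.
\]
\end{thm}
\begin{proof}
Let $s=\sqrt{\Lambda/b}$ and $\rho=1/(5+2s)$. Since $\gamma R^2+C\tau\le b$, we have $\eta\gamma\le\rho$ and
\[
\frac{R^2}{\eta}+\frac{C\tau}{\rho}\le(5\gamma R^2+2bs)+(5C\tau+2bs)\le b(5+4s).
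\]
Dividing (\ref{key}) by $2-5\rho=\rho(5+4s)$ gives
\[
D-\Lambda\le\frac b\rho+\frac{8bs^2}{5+4s}\le5b+4bs=5b+4\sqrt{b\Lambda}.\qedhere
\]
\end{proof}

Jin's version has the constants $4$ and $2\sqrt5+1$ and confidence $1-2\delta$. His step size is $R/(2\sqrt{\gamma T\ell(\wh)})$, which depends on the output of the run. We have put $\ell(\w_*)$ in place of $\ell(\wh)$ to make it well defined, and the term $5\gamma R$ ensures his condition $\eta\le1/(2\gamma)$.

\bigskip
We turn to Jin's scheme for unknown $\ell(\w_*)$. Epoch $k$ runs SGD from $0$ on $T_k=2^{k-1}T_1$ fresh examples with a constant step size $\eta_k$. Let $S_k,S_k^*,D_k,\wh_k$ denote $S,S^*,D,\wh$ for that epoch. The observed loss $S_k$ determines the next step size through
\[
\lh_k=\frac{H_k}{T_k},\qquad H_k=S_k+6\sqrt{bS_k}+6b,\qquad
\eta_{k+1}=\frac{R}{2\sqrt{\gamma T_{k+1}\lh_k}}=\frac{R}{\sqrt{8\gamma H_k}} .
\]
Jin leaves $\eta_1$ unspecified, and we define it by the last expression with $S_0=0$.

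\begin{thm}\label{thm:epoch}
For every $T_1\ge1$ and $k\ge1$, with probability at least $1-3\delta$,
\[
\ell(\wh_{k+1})-\ell(\w_*)\le\frac{D_{k+1}}{T_{k+1}}-\ell(\w_*)
\le28\sqrt{\frac{Ct}{T_{k+1}}\,\ell(\w_*)}+42\,\frac{Ct}{T_{k+1}} .
\]
\end{thm}
\begin{proof}
Let $\Lambda=T_{k+1}\ell(\w_*)$. Since $\gamma R^2\le b$ and $H_j\ge6b$, every $j\ge0$ satisfies
\begin{equation}\label{steps}
\eta_{j+1}\gamma\le\sqrt{\frac{b}{8H_j}}<\frac16,\qquad \frac{R^2}{\eta_{j+1}}\le\sqrt{8bH_j}.
\end{equation}

Let $M=\max(H_0,\dots,H_k)$ and $Q=S_1^*+\dots+S_k^*$. By (\ref{regret}) and (\ref{steps}), $\frac23S_j\le Q+\sqrt{2bM}$ for $1\le j\le k$, and this is trivial for $j=0$. At the index $j$ attaining the maximum, two uses of the AM--GM inequality give
\[
M\le2S_j+15b\le3Q+3\sqrt{2bM}+15b\le3Q+\tfrac12M+24b .
\]
Hence $H_k\le M\le6Q+48b$ for every sequence of examples.

Now use Theorem~\ref{thm:exp} with $\varepsilon=1$. Applied to $\ell_i(\w_*)$ over the first $k$ epochs, which contain fewer than $T_{k+1}$ examples, it gives $Q\le2\Lambda+b$. Applied to $-\ell_i(\w_i)$ over epoch $k$, it gives $S_k\ge D_k/4-b\ge\Lambda/8-b$. So with probability at least $1-2\delta$,
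\begin{equation}\label{sandwich}
\Lambda\le8H_k\le96\Lambda+432b .
\end{equation}

Finally, condition on the first $k$ epochs. This fixes $\eta_{k+1}$ and $\rho=\sqrt{b/(8H_k)}$, so (\ref{key}) applies to epoch $k+1$. By (\ref{steps}) and $2-5\rho\ge1$, with probability at least $1-\delta$,
\[
D_{k+1}-\Lambda\le2\sqrt{8bH_k}+8\Lambda\sqrt{\frac{b}{8H_k}} .
\]
When (\ref{sandwich}) holds, the right side is at most $\big(20\sqrt{b\Lambda}+42b\big)+8\sqrt{b\Lambda}$.
\end{proof}

The last of $m\ge2$ epochs contains more than half of all the examples, so its average satisfies (\ref{goal}) with $T$ the total sample size. With Jin's larger value of $t$, we may replace $\delta$ by $\delta/(em)$ in Theorem~\ref{thm:epoch}. Each of the epochs $2,\dots,m$ then satisfies the bound with probability at least $1-\delta$, and all of them do with probability at least $1-2\delta$. Jin's induction needs the bound for the first epoch as its base case. That bound is trivial when $T_1\le t$, and our proof does not use it. If each epoch starts where the previous one ended, the right side of (\ref{regret}) is multiplied by $4$ and only the constants change. This completes the proof of both parts.

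\bigskip
We close with two consequences of (\ref{plug}) that were not needed above. The first is a quicker proof for a reader who wants (\ref{goal}) without knowledge of $\ell(\w_*)$ and accepts any algorithm. It uses the conic method of \citet{gck} and the device of scaling the comparator along the cone, for which see \citet{gcko}. Let $\K=\{(a,\vv)\in\R\times\R^d:|\vv|\le a\}$ and $\z_1=0$. Given $\z_i=(a_i,\vv_i)$, set $\w_i=R\vv_i/a_i$ (or $0$ if $a_i=0$) and
\[
\g_i=\nabla\ell_i(\w_i),\qquad\h_i=(-\g_i^\top\w_i,\;R\g_i),\qquad\z_{i+1}=\pi_\K(\z_i-\h_i).
\]
Then $\h_i^\top\z_i=0$ and $|\h_i|^2\le4\gamma R^2\ell_i(\w_i)$. So (\ref{ogd}), with $\eta=1$ and $\z=\lambda(1,\w_*/R)$, gives $\lambda(S-S^*)\le\lambda^2+2\gamma R^2S$ for every $\lambda>0$. Take $\rho$ as in the proof of Theorem~\ref{thm:fixed} and $\lambda=2\gamma R^2/\rho$. Then $(1-\rho)S-S^*\le2\gamma R^2/\rho$, and (\ref{key}) gives, with probability at least $1-\delta$,
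\[
D-\Lambda\le\frac{4b}{\rho}+8\rho\Lambda\le12\sqrt{b\Lambda}+20b .
\]
This proves (\ref{goal}) for a method that knows only $R$, from one telescoping sum and one use of Markov's inequality. There are no varying step sizes to sum, no quadratic inequality to solve and no union bound.

The second is Jin's intermediate inequality for an arbitrary fixed $\eta\le1/(2\gamma)$, again without $\log m+1$. With probability at least $1-\delta$, SGD satisfies
\[
\ell(\wh)-\ell(\w_*)\le\frac{R^2}{2\eta T}+\eta\gamma\,\ell(\wh)
+\sqrt{\frac{2C\tau}{T}\ell(\w_*)}+2\sqrt{\frac{C\tau}{T}\ell(\wh)}+\frac{C\tau}{T}.
\]
To see this, let $u_0$ be the unique positive fixed point of the concave function
\[
f(u)=\Lambda+\frac{R^2}{2\eta}+\eta\gamma u+\sqrt{3C\tau(u+\Lambda)}+C\tau ,
\]
and take $\rho=\eta\gamma$ and $\varepsilon=\min\big\{1,\sqrt{4C\tau/(3u_0+3\Lambda)}\big\}$. Then (\ref{regret}) and (\ref{plug}) say that $D\le p(D)$ for an affine function $p$ with $p(0)>0$ and $p(u_0)\le f(u_0)=u_0$. This forces $D\le u_0$. Hence $u=T\ell(\wh)$ lies in $[\Lambda,u_0]$, so $u\le f(u)$. The claim follows because $\sqrt{3(u+\Lambda)}\le2\sqrt u+\sqrt{2\Lambda}$ for $u\ge\Lambda$.

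\end{document}
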